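# Almost All Polynomial Systems of Large Degree with a Finite State-Inclusive Koopman Form Are Triangular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower triangular polynomial systems have an exact finite dimensional Koopman form whose observables include the states. Other systems have such a form too, which raises the question of how much the triangular class leaves out. We prove a converse in the sense of dimension. Fix the number of states $n\ge2$ and let $d$ be sufficiently large in terms of $n$. The continuous-time polynomial systems of degree at most $d$ with such a form then depend on exactly $\binom{n+d}{n-1}+\frac{n(n+1)}2$ parameters. Outside a set of smaller dimension, they all become triangular after a *linear* change of coordinates. The analogous result holds for exact bilinear forms of control affine polynomial systems with a fixed number of inputs. The threshold on $d$ is not computed, and an example shows that one is needed. Among linearly parameterized model classes, the triangular class has maximal dimension for every $d\ge2$.

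## 1. Introduction

The Koopman framework represents nonlinear dynamics by the linear evolution of observable functions. It is most useful for analysis and control when finitely many observables, among them the states, evolve linearly without any error. This makes it important to know which systems have such a model, and how large a class of them can be.

Iacob, Schoukens and Tóth (2023) constructed exact models for lower triangular polynomial systems and proposed extending the construction to more general classes. Belabbas and Chen (2023) gave a sufficient condition on the dependency graph, and Iacob, Tóth and Schoukens (2025) treated block-oriented systems. For systems with inputs, Katayama and Susuki (2026) gave Lie-algebraic conditions for bilinear embeddings. In algebra, the same vector fields appear as locally finite derivations and as generators of polynomial flows (van den Essen, 1992; Jungers and Tabuada, 2019). Bass and Meisters (1985) classified them in the plane. In three dimensions, some cannot be made triangular by any polynomial change of coordinates (Bass, 1984), so the literal converse of the triangular construction is false. Harshana and Belabbas (2025) ask whether a change of coordinates can always enforce the dependency graph condition.

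We show that the converse does hold for almost every system, once the degree is large compared with the number of states. The triangular systems, in arbitrary linear coordinates, form the unique largest family with an exact form. Every other family, however it is constructed, has fewer parameters, and we determine the smallest deficit up to a bounded term. In particular, the question of Harshana and Belabbas has a positive answer for almost every such system, with a linear change of coordinates. The closest results of this type known to us are the theorem of Gerstenhaber (1958) on spaces of nilpotent matrices and the dimension counts for plane automorphisms (Furter, 1997). The latter rely on the structure of the automorphism group of the plane. Our proof works in every dimension and uses no classification.

Section 2 states the results and derives them from a bound on systems that do not split as a cascade. Section 3 gives examples showing sharpness, and Section 4 concludes. The bound itself is proved in Appendix A.

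## 2. Systems with a finite dimensional embedding

We first describe the set of systems with an exact form. We then determine its largest part, for autonomous systems and afterwards for systems with input.

### 2.1 Koopman framework

Consider the system
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is polynomial of degree at most $d$, with $d\ge2$. Its Koopman generator is $D=f\cdot\nabla$. We say that (1) has an *exact form* if there are a matrix $A$ and a finite $\mathcal C^1$ lifting $\Phi$, containing $x_1,\dots,x_n$, such that
$$\frac{\partial\Phi}{\partial x}f=A\Phi \tag{2}$$
on a nonempty open set.

The entries of $\Phi$ span a $D$-invariant space, which therefore contains all the polynomials $D^kx_i$. Conversely, if these polynomials span a finite dimensional space, a basis of it that begins with the states satisfies (2). An exact form thus exists if and only if
$$\dim\operatorname{span}\{D^kx_i:\ k\ge0,\ 1\le i\le n\}<\infty. \tag{3}$$

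We identify $f$ with its coefficient vector and allow complex coefficients. Let $\mathcal S_N$ be the set of systems for which the dimension in (3) is at most $N$, and let $\mathcal S=\bigcup_N\mathcal S_N$. Each $\mathcal S_N$ is given by rank conditions. It is a Zariski closed cone, defined over $\mathbb Q$ and invariant under linear changes of coordinates. The dimension of a countable union of constructible sets means the largest of their dimensions.

### 2.2 Generic triangularity

A system is *triangular* if it reads
$$\dot x_i=a_ix_i+p_i(x_1,\dots,x_{i-1}),\qquad i=1,\dots,n. \tag{4}$$
This is the class of Iacob et al. (2023), with a constant $p_1$ allowed. A translation removes $p_1$ when $a_1\neq0$. Such a system lies in $\mathcal S$: if $x_i$ has weight $d^{i-1}$, then $D$ does not increase weighted degrees. Let $\mathcal T\subseteq\mathcal S$ be the set of systems that are triangular in some linear coordinates.

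We say that $f$ *splits* along a constant vector $v\ne0$ if $\partial_vf=av$ for a constant $a$. In coordinates where $v=e_n$, the first $n-1$ equations then do not involve $x_n$, and the last one has the form (4). The systems that split along some $v$ form a closed set, since $v$ ranges over a projective space.

The space of systems (4) has dimension $\binom{n+d}{n-1}+n$ and depends only on the coordinate flag. Hence $\mathcal T$ is the image of a vector bundle over the flag variety, and it is closed and irreducible. If the degree $d$ part of $p_n$ is general, then (4) splits only along $e_n$. Repeating this for the subsystems shows that a general member of $\mathcal T$ determines its flag. Therefore $\mathcal T$ has dimension
$$\tau_n=\binom{n+d}{n-1}+\frac{n(n+1)}2. \tag{5}$$

**Theorem 1.** *For every $n\ge2$ there is a constant $C_n$ such that, for all $d\ge2$,*
$$\dim(\mathcal S\setminus\mathcal T)\le\tau_n-\frac d2+C_n. \tag{6}$$
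*Consequently, if also $d>2C_n$, the following hold.*

1. *$\dim\mathcal S=\tau_n$, and $\mathcal T$ is the only irreducible closed subvariety of that dimension contained in $\mathcal S$.*
2. *Outside a set of Hausdorff dimension at most $\tau_n-1$, every real system of degree at most $d$ with an exact form is triangular in real linear coordinates. The real systems that are triangular in such coordinates form a set of dimension $\tau_n$.*

The main work lies in the next bound. Let
$$P=\binom{d+n-1}{n-1}$$
be the number of coefficients of $p_n$.

**Proposition 2.** *For fixed $n\ge2$, the systems in $\mathcal S$ that do not split form a set of dimension at most $P/2+O(d^{n-2})$.*

This is the case $m=0$ of Proposition 5 below.

*Proof of Theorem 1.* We prove (6) by induction on the number of states.

- *One state.* If $\deg f\ge2$, the degrees of $D^kx_1$ increase strictly. So $\mathcal S\setminus\mathcal T$ is empty.

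- *$n$ states, systems that split.* Such a system is specified by a direction $v$, a subsystem with $n-1$ states and an exact form, and the $P+1$ coefficients of the last equation. If the subsystem is triangular in some linear coordinates, so is the whole system. Since $\tau_n=\tau_{n-1}+(n-1)+(P+1)$, the induction hypothesis gives (6) for these systems.

- *$n$ states, systems that do not split.* We have $\tau_n\ge P$ and $P/2-O(d^{n-2})\ge d/2-O(1)$. So Proposition 2 gives (6).

Statement 1 follows, because an irreducible complex variety is not a countable union of proper subvarieties.

For statement 2, the real points of a complex variety of dimension $k$ have Hausdorff dimension at most $k$. We may thus discard $\mathcal S\setminus\mathcal T$ and the members of $\mathcal T$ with more than one flag. The unique flag of a remaining real system is invariant under conjugation, hence real. The count leading to (5) also applies over $\mathbb R$. ∎

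Model classes used in identification are often linear in their parameters. For these, no threshold on the degree is needed. The proof uses a fixed point argument in the spirit of Draisma, Kraft and Kuttler (2006).

**Proposition 3.** *For all $n\ge1$ and $d\ge2$, every linear space contained in $\mathcal S$ has dimension at most $\binom{n+d}{n-1}+n$, which is the dimension of the class (4).*

*Proof.* The space lies in some $\mathcal S_N$. In the Grassmannian, the closure of its orbit under diagonal coordinate changes contains a fixed point $\mathcal L$, by Borel's fixed point theorem. Then $\mathcal L\subseteq\mathcal S_N$, and $\mathcal L$ is spanned by weight vectors. These have the form $x^\alpha\partial_i$ with $\alpha_i=0$, or $x^\alpha\sum_ic_ix_i\partial_i$. By Lemma 6(a),(b) below, a nonzero field of the second kind lies in $\mathcal S$ only if $\alpha=0$. Such fields contribute at most $n$ dimensions.

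Let $D$ be the sum of the fields of the first kind in $\mathcal L$, and put $\mu_i=\max_k\deg D^kx_i$. All coefficients are nonnegative, so no cancellation occurs. The Leibniz rule then gives $\sum_l\alpha_l\mu_l\le\mu_i$ whenever $x^\alpha\partial_i$ occurs in $D$.

Group the variables by the value of $\mu_i$. A group of $b$ variables, preceded by $q$ variables of smaller value, contributes at most
$$b\binom{q+d}{d}+b(b-1)\le\sum_{l=0}^{b-1}\binom{q+l+d}{d}$$
fields. The inequality holds because each additional variable adds at least two monomials. Summing over the groups gives $\binom{n+d}{n-1}$. ∎

### 2.3 Systems with input

Consider
$$\dot x=f_0(x)+\sum_{j=1}^mu_jf_j(x), \tag{7}$$
with all $f_j$ polynomial of degree at most $d$, and let $D_j=f_j\cdot\nabla$. The parameter-varying form of Iacob et al. (2023) requires only an exact form of the drift, to which Theorem 1 applies. A stronger requirement is an exact *bilinear* form
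$$\dot z=A_0z+\sum_{j=1}^mu_jA_jz,\qquad z=\Phi(x). \tag{8}$$
Here $\Phi$ contains the states. It may also contain the constant $1$, so terms linear in $u$ are covered.

As before, (8) exists if and only if the polynomials $D_{j_1}\cdots D_{j_k}x_i$ span a finite dimensional space. Define $\mathcal S_N$ and $\mathcal S$ accordingly. Let $\mathcal T$ consist of the systems whose fields are all triangular in the same linear coordinates, and say that (7) splits if all $f_j$ split along the same vector. The arguments above give $\mathcal T\subseteq\mathcal S$ and
$$\dim\mathcal T=\tau_{n,m}=(m+1)\left[\binom{n+d}{n-1}+n\right]+\frac{n(n-1)}2 .$$

**Theorem 4.** *For $n\ge2$ and $m\ge0$ there is a constant $C_{n,m}$ such that, for all $d\ge2$,*
$$\dim(\mathcal S\setminus\mathcal T)\le\tau_{n,m}-(m+1)\frac d2+C_{n,m}.$$
*For $d$ sufficiently large in terms of $n$ and $m$, statements 1 and 2 of Theorem 1 hold for exact bilinear forms, with $\tau_{n,m}$ in place of $\tau_n$.*

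**Proposition 5.** *For fixed $n\ge2$ and $m\ge0$, the systems (7) in $\mathcal S$ that do not split form a set of dimension at most $(m+1)P/2+O(d^{n-2})$.*

Proposition 5 is proved in Appendix A.

*Proof of Theorem 4.* Repeat the proof of Theorem 1, using Proposition 5 and the identity $\tau_{n,m}=\tau_{n-1,m}+(n-1)+(m+1)(P+1)$. ∎

## 3. Examples

The following families show that the bounds are sharp and that small degrees behave differently.

### 3.1 Autonomous case

Let $d\ge3$ and $w=x_2-x_1^2$, and consider
$$\dot x_1=h(w),\qquad \dot x_2=2x_1h(w),\qquad 1\le\deg h\le\frac{d-1}2. \tag{9}$$
Since $\dot w=0$, the system is triangular in the polynomial coordinates $(w,x_1)$ and has an exact form. It does not split. Indeed, $(v_2-2v_1x_1)h'(w)=av_1$ forces $v=0$.

The family (9) has at least $d/2$ parameters. Append general equations of type (4) for $x_3,\dots,x_n$. At each added level there is only one splitting direction, so the resulting systems lie in $\mathcal S\setminus\mathcal T$. Together with (6), this gives
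$$\dim(\mathcal S\setminus\mathcal T)=\tau_n-\frac d2+O(1)$$
for fixed $n\ge2$.

Next, take $n=2$ and $d=3$, so that $\tau_2=8$. With $w=x_2-\kappa x_1^2$, consider
$$\dot x_1=ax_1+bw+c,\qquad \dot w=a'x_1+b'w+c',\qquad b\kappa\ne0.$$
This system has an exact form, and its seven parameters can be read off from its equations in $(x_1,x_2)$. Its cubic part is $-2b\kappa^2x_1^3\partial_2$, which singles out the direction $e_2$. Varying that direction adds an eighth parameter. The system could only split along $e_2$, and $b\ne0$ prevents this. So the uniqueness and "almost all" statements of Theorem 1 fail without a threshold on $d$.

Proposition 3 still applies in such degrees. The example of Iacob et al. (2023) is cubic with four states. Systems of that size have $140$ coefficients, and a linear class with exact forms has at most $39$ parameters.

### 3.2 Input-driven case

Choose each $f_j$ of the form (9), with its own polynomial $h_j$, and append triangular equations as above. All the fields are triangular in the coordinates $(w,x_1,x_3,\dots,x_n)$, so the system has an exact bilinear form. The same count shows that the bound of Theorem 4 is attained up to a bounded term.

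## 4. Conclusion

For a fixed number of states and a sufficiently large degree, the triangular construction and a linear change of coordinates account for almost every polynomial system with an exact finite state-inclusive Koopman form. The same holds for bilinear forms with a fixed number of inputs. Extensions of the construction can therefore add only families with fewer parameters. We have not computed the threshold on the degree, and we leave open whether $\dim\mathcal S=\tau_n$ for every $d\ge2$.

## References

Ambro, F. and Ito, A. (2020). Successive minima of line bundles. *Adv. Math.* 365. arXiv:1901.09341.

Bass, H. (1984). A nontriangular action of $\mathbf G_a$ on $\mathbf A^3$. *J. Pure Appl. Algebra* 33, 1–5.

Bass, H. and Meisters, G. (1985). Polynomial flows in the plane. *Adv. Math.* 55, 173–208.

Belabbas, M.-A. and Chen, X. (2023). A sufficient condition for the super-linearization of polynomial systems. *Systems Control Lett.* 179, 105588.

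Draisma, J., Kraft, H. and Kuttler, J. (2006). Nilpotent subspaces of maximal dimension in semisimple Lie algebras. *Compos. Math.* 142, 464–476.

Ein, L., Küchle, O. and Lazarsfeld, R. (1995). Local positivity of ample line bundles. *J. Differential Geom.* 42, 193–219.

Ein, L., Lazarsfeld, R. and Smith, K. E. (2003). Uniform approximation of Abhyankar valuation ideals in smooth function fields. *Amer. J. Math.* 125, 409–440.

van den Essen, A. (1992). Locally finite and locally nilpotent derivations with applications to polynomial flows and polynomial morphisms. *Proc. Amer. Math. Soc.* 116, 861–871.

Freudenburg, G. (2017). *Algebraic Theory of Locally Nilpotent Derivations*, 2nd ed. Springer.

Furter, J.-P. (1997). On the variety of automorphisms of the affine plane. *J. Algebra* 195, 604–623.

Gerstenhaber, M. (1958). On nilalgebras and linear varieties of nilpotent matrices, I. *Amer. J. Math.* 80, 614–622.

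Harshana, A. and Belabbas, M.-A. (2025). On the invariance of super-linearization under polynomial automorphisms. arXiv:2503.13849.

Hwang, J.-M. and Keum, J. (2003). Seshadri-exceptional foliations. *Math. Ann.* 325, 287–297.

Iacob, L. C., Schoukens, M. and Tóth, R. (2023). Finite dimensional Koopman form of polynomial nonlinear systems. arXiv:2301.06557.

Iacob, L. C., Tóth, R. and Schoukens, M. (2025). Exact finite Koopman embedding of block-oriented polynomial systems. arXiv:2507.15093.

Jungers, R. M. and Tabuada, P. (2019). Non-local linearization of nonlinear differential equations via polyflows. *Proc. American Control Conference*.

Katayama, N. and Susuki, Y. (2026). On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438.

Lazarsfeld, R. (2004). *Positivity in Algebraic Geometry II*. Springer.

## Appendix A. Proof of Proposition 5

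All constants depend only on $n$ and $m$, and $C$ may change from line to line. We may assume that $d$ is large. Let $Z$ be an irreducible component of some $\mathcal S_N$ that contains a system which does not split. We must bound $\dim Z$, and we may assume that $\dim Z\ge P/2$.

We first measure how the degree of a polynomial grows under the flows. A large family forces the existence of $n-1$ independent polynomials of bounded degree and very small growth (A.2 and A.3). Their common level curves are either not parallel lines (A.4), or parallel lines (A.5). Each case gives the required bound.

### A.1 A degree function

Let $K$ be an algebraic closure of $\mathbb C(Z)$. As an abstract field, it is isomorphic to $\mathbb C$. The generic point $f=(f_0,\dots,f_m)$ of $Z$ is a system over $K$ that lies in $\mathcal S_N$ and does not split. Put $B=K[x]$.

Let $\mathbb C\subseteq K_0\subseteq K$, and let $h$ be a tuple of polynomials in $B$. The *number of parameters* of $h$ over $K_0$ is the transcendence degree of its coefficients over $K_0$. It equals the dimension of the smallest $K_0$-variety containing $h$, called its *locus*. In characteristic zero it also equals
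$$\dim_K\{\delta h:\delta\in\operatorname{Der}(K/K_0)\},$$
where $\delta$ acts on coefficients. Over $\mathbb C$, the system $f$ has $\dim Z$ parameters.

For rational functions, let $J(h_1,\dots,h_n)$ be the Jacobian determinant. Let $J_\delta(h_0,\dots,h_n)$ be the determinant with rows $(\delta h_i,\nabla h_i)$. The next construction adapts the degree functions used for locally nilpotent derivations (Freudenburg, 2017).

**Lemma 6.** *Each $f_j$ has constant divergence, and there is a map $\nu:K(x)\to\mathbb Q\cup\{-\infty\}$ with the following properties.*

*(a) $\nu(gh)=\nu(g)+\nu(h)$ and $\nu(g+h)\le\max\{\nu(g),\nu(h)\}$. Moreover, $\nu$ is zero on $K^*$, positive on nonconstant polynomials, and has maximum $1$ on linear forms.*

*(b) $\nu(D_jh)\le\nu(h)$.*

*(c) Both $\nu(J(h_1,\dots,h_n))$ and $\nu(J_\delta(h_0,\dots,h_n))$ are at most the sum of the $\nu(h_i)$ over their arguments.*

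*The same holds for any system in $\mathcal S_N$ over an algebraically closed field of characteristic zero.*

*Proof.* Let $V\subset B$ be a finite dimensional space that contains the states and is invariant under all $D_j$. The automorphisms of $B$ preserving $V$ form the stabilizer in $\mathrm{GL}(V)$ of the kernel of $\operatorname{Sym}V\to B$. Let $G$ be the identity component of this algebraic group. Its Lie algebra contains the $D_j$.

The elements $\varphi\in G$ are polynomial automorphisms of $K^n$, so their Jacobian determinants are nonzero constants. Differentiating shows that $\operatorname{div}f_j$ is constant.

Let $M$ be the largest degree of an element of $G$. For $h\in B$, put
$$\nu(h)=\frac1M\max_{\varphi\in G}\deg(h\circ\varphi).$$
The maximum is attained on a dense open subset of $G$, which gives (a) and the extension to $K(x)$. The spaces $\{h\in B:\nu(h)\le s\}$ are finite dimensional and $G$-invariant, hence $D_j$-invariant. With the quotient rule, this gives (b).

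The chain rule gives
$$J_\delta(h_0\circ\varphi,\dots,h_n\circ\varphi)=J(\varphi)\cdot\bigl(J_\delta(h_0,\dots,h_n)\circ\varphi\bigr),$$
and likewise for $J$. Neither $\delta$ nor $\partial_i$ increases the ordinary degree of a rational function. Taking $\varphi$ general proves (c). ∎

Define
$$R(k,s)=\{h\in B:\deg h\le k,\ \nu(h)\le s\}.$$
Choose a linear form $\ell$ with $\nu(\ell)=1$. A nonzero element of $R(k,s)$ is divisible by $\ell^j$ only if $j\le s$. Filtering by powers of $\ell$ gives
$$\dim R(k,s)\le(s+1)(k+1)^{n-1}. \tag{A.1}$$

Suppose $a\in B$ has $\deg a\le e$ and $\nu(a)=s>0$. For positive integers $b$ and $L$, consider the spaces $a^{(b+1)j}R(k,bs)$ with $0\le j<L$. Their nonzero elements have $\nu$-values in disjoint intervals, so the spaces are independent. Hence
$$L\dim R(k,bs)\le\dim R\bigl(k+(b+1)eL,\ (b+1)sL\bigr). \tag{A.2}$$

Applying (c) to $(h,x_1,\dots,x_n)$ gives $\nu(\delta h)\le\nu(h)+n$. So an element of $R(k,s)$ has at most $\dim R(k,s+n)$ parameters. By (b), the components of $f$ lie in $R(d,1)$. Since $\dim Z\ge P/2$, there is $c>0$ with
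$$\dim R(d,n+1)\ge cd^{n-1}. \tag{A.3}$$

We will also use the *asymptotic cone* $X_\infty$ of a closed subvariety $X$ of a vector space. It is the zero set of the top homogeneous parts of all polynomials vanishing on $X$. It has the same dimension as $X$ and lies in every closed cone containing $X$. If a polynomial map sends $X$ into a linear subspace, its top homogeneous part sends $X_\infty$ into that subspace.

### A.2 There are no $n$ independent polynomials of small growth

**Lemma 7.** *There is a constant $\varepsilon>0$ such that, for large $d$, the space $R(\varepsilon d,\varepsilon)$ does not contain $n$ algebraically independent polynomials.*

*Proof.* Let $1/\varepsilon$ be a positive integer, and suppose that $g_1,\dots,g_n$ are such polynomials. Put $s=\max_i\nu(g_i)$. Their coefficients generate a field $K_0$ of transcendence degree at most $n(n+2)(\varepsilon d+1)^{n-1}$ over $\mathbb C$.

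For $\delta\in\operatorname{Der}(K/K_0)$ we have $J_\delta(h,g_1,\dots,g_n)=J(g)\,\delta h$, where $J(g)$ is a nonzero polynomial. Thus $\nu(\delta h)\le\nu(h)+ns$, and
$$\nabla g_i\cdot\delta f_j=\delta(D_jg_i)\in R(2d,(n+1)s).$$
These polynomials determine $\delta f$. By (A.1) and (A.2) with $L=1/\varepsilon$, the space on the right has dimension at most $C\varepsilon d^{n-1}$. So $\dim Z\le C(\varepsilon d^{n-1}+d^{n-2})$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ and large $d$, this contradicts $\dim Z\ge P/2$. ∎

### A.3 There are $n-1$ independent polynomials of very small growth

We use two standard facts on multiplier ideals (Lazarsfeld, 2004, §9.2 and Corollary 9.4.15). Let $\mathfrak b$ be the base ideal of a nonzero linear system of forms of degree $d$ on $\mathbb P^n$. For rational $\lambda>0$, let $\mathcal J=\mathcal J(\mathfrak b^\lambda)$. Its zero set lies in that of $\mathfrak b$.

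- *Nadel vanishing.* If $k>\lambda d$, then $H^1(\mathbb P^n,\mathcal O(k-n-1)\otimes\mathcal J)=0$.
- *Valuative bound.* If $v$ is a divisorial valuation with log discrepancy $A(v)$, then every section $h$ of $\mathcal J$ near the centre of $v$ satisfies $v(h)+A(v)>\lambda v(\mathfrak b)$.

The next lemma uses them to reduce $\deg$ and $\nu$ in the same proportion. It is related to the approximation of valuation ideals by Ein, Lazarsfeld and Smith (2003).

**Lemma 8.** *Let $U\subseteq R(d,s)$ be a subspace with an isolated common zero at $p\in K^n$. Give the coordinates $\xi=x-p$ positive rational weights $\omega_i$, and suppose that all elements of $U$ have weighted order at least $1$ at $p$. Let $k>n$ be an integer. Then $R(k,ks/d)$ contains polynomials with arbitrarily prescribed coefficients of the monomials $\xi^\alpha$ satisfying*
$$\sum_i\omega_i(\alpha_i+1)<k/d.$$

*Proof.* Homogenize $U$ in degree $d$, and take $\lambda<k/d$ sufficiently close to $k/d$. The weighted order at $p$ has log discrepancy $\sum_i\omega_i$. By the valuative bound, elements of $\mathcal J_p$ contain none of the listed monomials.

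The point $p$ is isolated in the base locus. By Nadel vanishing, every class in $\mathcal O_p/\mathcal J_p$ is therefore represented by a form $h$ of degree $k-n-1$ that lies in $\mathcal J$ away from $p$. It remains to bound $\nu(h)$, with $h$ viewed as a polynomial.

Let $\varphi\in G$ have degree $e\le M$. Then $v(g)=-\deg(g\circ\varphi)$ is a divisorial valuation centred at infinity, and the hyperplane at infinity has value $e$. The form $dx_1\wedge\dots\wedge dx_n$ has a pole of order $n+1$ along that hyperplane. It also has a pole of order $n+1$ along $v$, because $J(\varphi)$ is constant. Hence $A(v)=(n+1)e-n$. The valuative bound gives
$$(k-n-1)e-\deg(h\circ\varphi)+(n+1)e-n>\lambda(de-sM).$$
Thus $\deg(h\circ\varphi)<\lambda sM+(k-\lambda d)e-n$. We may assume $(k-\lambda d)M\le n$, and then $\nu(h)\le ks/d$. ∎

**Lemma 9.** *There are algebraically independent $a_1,\dots,a_{n-1}\in R(C,C/d)$.*

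The proof uses the differentiation method of Ein, Küchle and Lazarsfeld (1995). For related fibration and counting arguments, see Hwang and Keum (2003) and Ambro and Ito (2020).

*Proof.* Put $R=R(d,n+1)$ and $F=K(x)$. For a finite dimensional $U\subset B$, let $U_F\subset F[z]$ be the $F$-span of the polynomials $h(z)$, $h\in U$. Expand its elements in $\xi=z-x$. Let $\Gamma(U)$ be the set of their lowest exponents in the graded lexicographic order. It has $\dim U$ elements.

The space $U_F$ is invariant under $\partial/\partial x_i$, taken with $z$ fixed. This operation changes a lowest exponent $\alpha$ with $\alpha_i>0$ into $\alpha-e_i$. So if $k_i(U)$ is the largest $k$ with $ke_i\in\Gamma(U)$, then
$$\dim U\le\prod_i\bigl(k_i(U)+1\bigr). \tag{A.4}$$
Note also that $n$ polynomials whose lowest exponents are positive multiples of $e_1,\dots,e_n$ have an isolated common zero at $\xi=0$. Let $R^{(j)}$ consist of the elements of $R_F$ with multiplicity at least $j$ at $z=x$.

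*Step 1: one direction is bounded.* Fix an integer $r>2(n+1)^2/\varepsilon$. We claim that $x$ is not an isolated common zero of $R^{(r)}$. Otherwise, specialize $x$ to a general point $p\in K^n$ and apply Lemma 8 with $\omega_i=1/r$ and $k=\lfloor\varepsilon d/(n+1)\rfloor$. This gives elements of $R(\varepsilon d,\varepsilon)$ with arbitrary differentials at $p$, contradicting Lemma 7.

It follows that some $k_i(R)$ is less than $r$. Renumber so that $k_n(R)<r$. By (A.3) and (A.4), there is a rational constant $c_1>0$ with $k_i(R)\ge c_1d$ for all $i<n$.

*Step 2: passing to bounded degree.* Let $k$ be a large integer independent of $d$, and put $q=\lceil2d/k\rceil$. For large $d$ we have $n+1\le q\le c_1d$. At a general point $p$, take elements of $R$ with lowest exponents $k_i(R)e_i$ for $i<n$, together with $\xi_n^q$. They lie in $R(d,q)$ and have an isolated common zero at $p$.

Apply Lemma 8 with $\omega_n=1/q$ and $\omega_i=1/(c_1d)$ for $i<n$. Since $kq/d\le3\le n+1$, the space $R'=R(k,n+1)$ realizes arbitrary coefficients of the $\xi^\alpha$ with $\alpha_n=0$ and $|\alpha|+n-1<c_1k/2$. So $\dim R'\ge c_2k^{n-1}$, with $c_2>0$ independent of $k$.

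Since $R'\subseteq R$, we have $k_n(R')<r$. By (A.4), we can fix $k$ so large that $k_i(R')\ge2r$ for all $i<n$. Choose $u_1,\dots,u_{n-1}\in R'_F$ with lowest exponents $2re_1,\dots,2re_{n-1}$. By Cramer's rule, they can be taken to be polynomials in $(x,z)$ of degree at most $C$.

*Step 3: a fibration by curves.* By Step 1, there is an $F$-irreducible curve $Y$ through $x$ on which $R^{(r)}$ vanishes. Let $x'$ be its generic point and $\Omega=F(x')$. Since $x'$ specializes to $x$, its coordinates are algebraically independent over $K$.

We show by induction on $j$ that the $z$-derivatives of order at most $j$ of any $u\in R^{(r+j)}$ vanish at $x'$. The case $j=0$ is the choice of $Y$. Let $g$ be a $z$-derivative of $u$ of order less than $j$. Both $u$ and $\partial u/\partial x_l$ lie in $R^{(r+j-1)}$, so $g$ and all $\partial g/\partial x_l$ vanish at $(x,x')$. Apply to $g(x,x')=0$ a derivation of $\Omega/K$ extending $\partial/\partial x'_i$. The chain rule gives $(\partial g/\partial z_i)(x,x')=0$, as required.

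Let $\Sigma$ be the common zero set of the $u_i$ over $F$. It contains $Y$, and its intersection with $\xi_n=0$ has an isolated point at $x$. So $Y$ is a component of $\Sigma$.

Let $\sigma:F\to\Omega$ be the $K$-embedding $x\mapsto x'$, and let $Y^\sigma$ be the resulting curve through $x'$. The $u_i$ have multiplicity at least $r$ at $x'$. They are thus $\Omega$-linear combinations of elements of $\sigma(R^{(r)})$, and they vanish on $Y^\sigma$.

All geometric components of $Y^\sigma$ pass through $x'$, since they are conjugate over $K(x')$. Only one geometric component of $\Sigma$ does so, since $x'$ is generic on $Y$. It follows that $Y^\sigma$, and hence $Y$, is geometrically irreducible, and that $Y^\sigma=Y$ over $\Omega$. By uniqueness of reduced Gröbner bases, $Y$ is defined over the field
$$E=\{g\in F:\ g(x')=g(x)\}.$$

If $x$ were algebraic over $E$, then so would be $x'$, which is false. So $x$ is a generic point of $Y$ over $E$, and $E$ has transcendence degree $n-1$ over $K$. The dimension of the $E$-span of $R$ in $F$ is therefore the rank of the restriction of $R_F$ to $Y$. Since $R^{(r)}$ vanishes on $Y$,
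$$\dim_E(E\cdot R)\le r^n. \tag{A.5}$$

*Step 4: elements of $E$ of bounded degree.* The $K$-variety with generic point $(x,x')$ is a component of $\{u_1=\dots=u_{n-1}=0\}\subset K^{2n}$. It has dimension $n+1$ and, by Bézout's theorem, degree at most $C$.

Choose $l$ such that $z_l$ is nonconstant on $Y$. For $i\ne l$, projecting this variety to $(x,z_l,z_i)$ gives an irreducible equation $Q_i=0$ of degree at most $C$. As a polynomial in $(z_l,z_i)$, it defines a plane projection of $Y$. The ratios of its coefficients therefore lie in $E$. Since $Q_i(x,x_l,x_i)=0$ and $x_l$ is transcendental over $E$, each $x_i$ is algebraic over $K(x_l)$ and these ratios. Thus $E$ contains $n-1$ algebraically independent elements whose coprime numerators and denominators have degree at most $C$.

*Step 5: their factors have very small growth.* Let $\pi$ be an irreducible factor of one of these numerators or denominators. Fix local coordinates at a smooth point of $\{\pi=0\}$. For $h=\pi^jg$ with $\pi\nmid g$, put $\operatorname{val}(h)=(j,\alpha)$, where $\alpha\in\mathbb N^{n-1}$ is the lowest exponent of $g|_{\pi=0}$. This defines a valuation of $F$, which takes exactly $\dim R$ values on $R\setminus\{0\}$. For these values, Bézout's theorem gives $|\alpha|\le Cd$.

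Elements with rationally independent values are algebraically independent, so the group $\operatorname{val}(E^*)$ has rank at most $n-1$. By the choice of $\pi$, it contains an element with $j\ne0$. Its subgroup with $j=0$ thus has rank at most $n-2$.

Elements with values in different cosets of $\operatorname{val}(E^*)$ are linearly independent over $E$. By (A.5), the values on $R$ lie in at most $r^n$ cosets. For each $j$ there are therefore only $O(d^{n-2})$ values $(j,\alpha)$.

By (A.3), some nonzero $h\in R$ is divisible by $\pi^j$ with $j\ge d/C$. Hence $\nu(\pi)\le(n+1)/j\le C/d$. All the numerators and denominators from Step 4 thus lie in $R(C,C/d)$, and we choose $a_1,\dots,a_{n-1}$ among them. ∎

### A.4 The level curves are not parallel lines

Let $K_0\subseteq K$ be the algebraic closure of the field generated over $\mathbb C$ by the coefficients of the $a_i$. It has transcendence degree $O(1)$. The locus $Z_0$ of $f$ over $K_0$ thus has dimension $\dim Z-O(1)$. Consider the $K_0$-linear map
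$$\rho(f)=(D_ja_i\bmod a_i^2)_{i,j}.$$

We claim that $\dim\rho(Z_0)=O(d^{n-2})$. Fix $a=a_i$ and put
$$R_l=R\bigl(2d+2l\deg a,\ n+1+2l\nu(a)\bigr).$$
For $\delta\in\operatorname{Der}(K/K_0)$ we have $\delta(D_ja)\in R_0$. Since $a^2R_l\subseteq R_{l+1}$, the image of $R_0$ in $B/(a^2)$ has dimension at most $\dim R_{l+1}-\dim R_l$ for every $l$. Summing over $0\le l<d$ and using $\dim R_d=O(d^{n-1})$ proves the claim.

Some fibre $X$ of $\rho|_{Z_0}$ therefore has dimension at least $\dim Z-O(d^{n-2})$. Its asymptotic cone lies in $\mathcal S_N\cap\ker\rho$. Take a system in $X_\infty$, with generators $\tilde D_j$ and its own degree function $\tilde\nu$. Then $a_i^2$ divides $\tilde D_ja_i$, while
$$\tilde\nu(\tilde D_ja_i)\le\tilde\nu(a_i)<\tilde\nu(a_i^2).$$
So $\tilde D_ja_i=0$ for all $i,j$.

Each $\tilde D_j$ is thus a rational multiple $g\Delta$ of the divergence-free field
$$\Delta=J(a_1,\dots,a_{n-1},\,\cdot\,).$$
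Its divergence $\Delta g$ is constant by Lemma 6. Let $W$ be the space of $g\in K_0(x)$ such that $\Delta g=0$ and $g\Delta$ is polynomial of degree at most $d$. Each $\tilde D_j$ lies in a fixed space of dimension at most $\dim W+1$, so
$$\dim Z\le(m+1)\dim W+O(d^{n-2}). \tag{A.6}$$

**Lemma 10.** *If the direction of $\Delta$ is not constant, then $\dim W\le P/2+O(d^{n-2})$.*

*Proof.* We use affine coordinates $(t,z_1,\dots,z_{n-1})$ in which $\Delta(0)$ is nonzero and points along the $t$-axis. The orbits solve an equation $dz/dt=\psi(t,z)$ with $\psi(0,0)=0$. Let $w_i$ be the formal first integrals with $w_i(0,z)=z_i$. For $g\in W$, the product $g\cdot\Delta t$ is a polynomial of degree at most $d$, and $\Delta t$ does not vanish at the origin. So $g$ is a power series in $w$.

We choose the coordinates and positive weights so that the lowest terms of the $w_i$ are algebraically independent monomials, one of degree two and the others of degree one.

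- *Some orbit is curved.* Place the origin at a point of nonzero curvature, and arrange that its orbit is $z=(t^2,0,\dots,0)+O(t^3)$. Modulo $(t^3,tz_1,\dots,tz_{n-1})$ we have $w_1\equiv z_1-t^2$ and $w_i\equiv z_i$ for $i>1$. Give $t$ weight $1$ and each $z_i$ weight $5/2$. The lowest monomials are $t^2,z_2,\dots,z_{n-1}$.

- *All orbits are straight.* Place the origin where the direction of $\Delta$ has nonzero derivative. Then $\Theta=\partial_z\psi(0,0)\ne0$ and
$$w=(I+t\Theta)^{-1}z+O(|z|^2).$$
If $\Theta=\lambda I$, then $\partial_za_i(t,0)=(1+\lambda t)^{-1}\partial_za_i(0,0)$. This is impossible, because the $a_i$ are polynomials with independent differentials at the origin. So $\Theta$ is not scalar, and we may arrange $\Theta_{21}\ne0$. Give $t,z_1,z_2$ the weights $1,\ 10,\ 11.5$, and the other $z_i$ the weight $10.5$. The lowest monomials are $z_1,tz_1,z_3,\dots,z_{n-1}$.

Perturb the weights slightly to make them rationally independent. For nonzero $g\in W$, the lowest monomial of $g\cdot\Delta t$ is then a product of the listed monomials, and it has degree at most $d$. Hence
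$$\dim W\le\#\{\alpha\in\mathbb N^{n-1}:|\alpha|+\alpha_1\le d\}=P/2+O(d^{n-2}).\qquad∎$$

Together with (A.6), this proves Proposition 5 unless $\Delta$ has constant direction.

### A.5 The level curves are parallel lines

After a linear change over $K_0$, write the coordinates as $(\bar x,y)$, where $\bar x=(x_1,\dots,x_{n-1})$ and all $a_i\in K_0[\bar x]$.

*Step 1: growth of the coordinates.* For $i<n$, the restrictions of $a_1,\dots,a_{n-1}$ to $x_i=0$ are polynomials of bounded degree in $n-2$ variables. Counting monomials shows that they satisfy a relation of bounded degree. So $x_i$ divides a nonzero polynomial of bounded degree in $a_1,\dots,a_{n-1}$. Hence
$$s:=\max_{i<n}\nu(x_i)\le C/d.$$
By (A.1) and (A.2) with $L=d$, for every constant integer $b\ge1$,
$$\dim R(bd,bs)=O(d^{n-2}). \tag{A.7}$$

Lemma 6(c) gives $\nu(\partial_yh)\le\nu(h)+(n-1)s$. If $h\in R(d,1)$ has degree $e$ in $y$, then the polynomials $\bar x^\alpha\partial_y^lh$ with $|\alpha|\le d$ and $0\le l\le e$ are linearly independent. They lie in $R(2d,1+nds)$, so $e=O(1)$ by (A.1). In particular, all components of $f$ have bounded degree in $y$.

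*Step 2: almost all parameters lie in one polynomial.* Some $D_jx_i$ with $i<n$ depends on $y$. Otherwise the first $n-1$ equations would form a subsystem with an exact form. Both systems would have constant divergences, so all $\partial_y(D_jy)$ would be constant and $f$ would split.

Among the $D_jx_i$ with $i<n$, choose one of largest degree $e\ge1$ in $y$. Renumbering, call it $Dx_1$, where $D$ is one of the $D_j$. Write
$$\partial_y^{e-1}Dx_1=\gamma y+\beta,\qquad \eta=y+\beta/\gamma,$$
where $\beta$ and $\gamma\neq0$ are polynomials in $\bar x$ of degree at most $d$. By Step 1, $\nu(\gamma)\le Cs$ and $\nu(\eta)\le Cs$.

For $h\in K(\bar x)$ and $\delta\in\operatorname{Der}(K/K_0)$ we have $J_\delta(h,\bar x,\eta)=\delta h$. Thus $\nu(\delta h)\le\nu(h)+Cs$. By (A.7), every polynomial in $\bar x$ that lies in $R(Cd,Cs)$ has $O(d^{n-2})$ parameters over $K_0$.

Let $H$ be one of the functions $D_jx_i$ with $i<n$, or $D_j\eta$. Then $\nu(H)\le Cs$, and $\gamma^2H$ is a polynomial of degree $O(d)$ and of bounded degree in $y$. Expand $H=\sum_lH^{[l]}(\bar x)\eta^l$. Taylor's formula gives
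$$H^{[l]}=\sum_{q\ge0}\frac{(-\eta)^q}{l!\,q!}\,\partial_y^{l+q}H,$$
so $\nu(H^{[l]})\le Cs$. After multiplication by a bounded power of $\gamma$, each $H^{[l]}$ is a polynomial in $\bar x$ lying in $R(Cd,Cs)$.

It follows that $\gamma$ and all the $H^{[l]}$ are defined over an algebraically closed field $K_1$, with $K_0\subseteq K_1\subseteq K$, of transcendence degree $O(d^{n-2})$. Since
$$D_jy=D_j\eta-\sum_{i<n}(D_jx_i)\,\partial_i(\beta/\gamma),$$
the coefficients of $f$ are rational over $K_1$ in those of $\beta$. The locus $\mathcal B$ of $\beta$ over $K_1$ therefore satisfies
$$\dim Z\le\dim\mathcal B+O(d^{n-2}). \tag{A.8}$$

*Step 3: that polynomial has few parameters.* Write $Dx_i=H_i(\bar x,\eta)$ for $i<n$ and $D\eta=H_n(\bar x,\eta)$, with coefficients in $K_1(\bar x)$. Setting $y=0$ shows that
$$H_1(\bar x,\beta/\gamma)\qquad\text{and}\qquad H_n(\bar x,\beta/\gamma)-\sum_{i<n}H_i(\bar x,\beta/\gamma)\,\partial_i(\beta/\gamma) \tag{A.9}$$
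are polynomials in $\bar x$ of degree at most $d$. Both expressions are polynomial maps of $\beta$ with values in a fixed finite dimensional space of rational functions. So this property holds on all of $\mathcal B$, and it holds on $\mathcal B_\infty$ for their top homogeneous parts in $\beta$. Put
$$P'=\binom{\lfloor d/2\rfloor+n-1}{n-1}.$$

- *Either $e\ge2$, or $e=1$ and $H_n$ has degree at least $3$ in $\eta$.* One expression in (A.9) then has top part $g\beta^q$, with $q\ge2$ and a fixed nonzero $g\in K_1(\bar x)$. By unique factorization, $g\beta^q$ is a polynomial exactly when $\beta$ is a multiple of a fixed polynomial $\beta_0$. The degree bound forces $\deg(\beta/\beta_0)\le d/2$. So $\dim\mathcal B_\infty\le P'$.

- *$e=1$ and $H_n$ has degree at most $2$ in $\eta$.* The second expression has top part $\beta\,\Lambda(\beta)/Q$. Here $Q$ is a fixed polynomial, and $\Lambda$ is a first order linear differential operator with polynomial coefficients. Its first order part is nonzero, because $H_1^{[1]}=\gamma\ne0$.

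  For nonzero $\beta\in\mathcal B_\infty$, write $Q=Q_1Q_2$ with $Q_1=\gcd(\beta,Q)$. Then $Q_2$ divides $\Lambda(\beta)$, and one of the polynomials $\beta/Q_1$ and $\Lambda(\beta)/Q_2$ has degree at most $d/2$. Up to scalars, there are finitely many choices of $Q_1$. So $\mathcal B_\infty$ lies in finitely many linear spaces of dimension at most $P'+\dim\ker\Lambda$, the kernel being taken in degree at most $d$. An element of this kernel is determined by its restriction to a noncharacteristic hyperplane, so $\dim\ker\Lambda=O(d^{n-2})$.

In both cases, (A.8) gives
$$\dim Z\le P'+O(d^{n-2})\le P/2+O(d^{n-2}).$$
Proposition 5 follows. ∎
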